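# The Computational Capacity of Measure-Theoretic Associative Memory: A Phase Transition at √n

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of examples needed to learn a softmax attention head barely depends on how many items its context holds. We determine what replaces this statement when training must run in polynomial time. We use the recall-and-predict model of Kawata and Suzuki: a query selects one of $I$ probability measures, and the response is a Lipschitz functional of that measure. Here both the query–key matrix and the functional are unknown. Let $N$ be the covering number of the content space at the target accuracy. With unlimited computation, about $N$ examples are necessary and sufficient. In polynomial time, the threshold is $N+I\sqrt N$. The upper bound comes from an explicit procedure for training a one-head Transformer. The lower bound holds for all efficient learners under the sub-exponential circular Learning With Errors assumption, and an unconditional low-degree bound gives the same threshold. For Mercer eigenvalues $\exp(-cj^\alpha)$, $n$ examples and $I=n^\gamma$, we obtain the optimal efficient rate, including the constant in its exponent. This exponent is minimax exactly when $\gamma\le 1/2$, and it decreases continuously to zero at $\gamma=1$.

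## 1 Introduction

Softmax attention is an associative memory of very large capacity: one head can distinguish exponentially many keys (Ramsauer et al., 2021). Statistical theory suggests that this capacity is almost free, since generalization bounds for attention grow at most logarithmically with the context length (Edelman et al., 2022; Trauger and Tewari, 2024).

Kawata and Suzuki (2026) extended this picture to memories that are probability measures. Their context is a mixture of $I$ documents, each with a tag and a distribution of token contents. The model must recall the document indicated by a query and evaluate an unknown functional on it. For $I=n^{o(1)}$, they prove that empirical risk minimization over Transformers has risk $\exp\{-\Omega((\log n)^{\alpha/(\alpha+1)})\}$, and they give a minimax lower bound of the same form.

In their model the query equals the relevant tag, so the recall rule is known in advance. Their estimator also has no running-time guarantee. Training has to discover both where to look and what to compute there, using only the final responses. We therefore ask:

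> **Q.** *How many measures can a context hold before recall and prediction can no longer be learned efficiently at the minimax rate?*

**The cost of learning both stages (informal).** Divide the content space into $N$ cells on which the functional is nearly constant. If the recall rule were known, $N$ examples would suffice. If the functional were known, correlating the response with all documents would reveal the rule after about $I$ examples.

When neither is known, the learner can still take two examples, find documents with similar contents, and check whether the responses agree. Summed over all pairs, this statistic has squared signal-to-noise ratio $n^2/(I^2N)$. We show that it is enough to train a Transformer and that, under a cryptographic assumption, no efficient method does substantially better. The table gives the number of cells that can be resolved, up to factors $n^{o(1)}$.

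| Documents per context | Unlimited computation | Polynomial time |
|---|---|---|
| $I\le\sqrt n$ | $n$ | $n$ |
| $\sqrt n\le I\le n$ | $n$ | $(n/I)^2$ |
| $n\le I\le n^{O(1)}$ | $n$ | $1$ |

**Contributions.**

1. **Efficient training.** We give a polynomial-time procedure that trains a softmax Transformer from about $N+I\sqrt N$ examples, for every distribution of tags and queries with a margin (Theorem 1).
2. **Computational optimality.** We prove a matching lower bound for all efficient learners under circular LWE (Theorem 2). The hard instances have polylogarithmic tag dimension and query–key weights. The same threshold holds unconditionally for low-degree statistics (Proposition 1).
3. **The phase diagram.** In the spectral setting of Kawata and Suzuki, we find the optimal efficient risk exponent for every polynomial growth rate of $I$ (Theorem 3).

Section 2 discusses earlier work, Section 3 defines the model, and Section 4 states the results. Section 5 discusses their scope. All proofs are in the appendices.

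## 2 Related Work

**Statistical Theory of Recall.** We use the measure-theoretic attention of Furuya et al. (2025) and the task of Kawata and Suzuki (2026). Yang et al. (2026) study the sample complexity of Transformers without computational constraints. Adcock et al. (2025) and Liu (2026) study minimax rates for Lipschitz maps on infinite-dimensional spaces. Our purely statistical bounds use standard entropy arguments and serve only as a benchmark.

**Computational Aspects of Learning Attention.** The closest work is Vural et al. (2026). They analyze three gradient steps on a task that requires locating a marked token and learning its label, and they find a multiplicative dependence on the problem parameters. Their lower bound concerns methods that use noisy attention outputs at initialization, and they leave stronger computational lower bounds open. Our data model differs from theirs, and our bounds match over all efficient algorithms. Chen and Li (2025) study the difficulty caused by many heads. Diakonikolas et al. (2023) prove a statistical-query sample gap for halfspaces with label noise, where there is no unknown readout.

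**Estimation from Weak Signals.** Our algorithm combines two known ideas. First, a logistic loss depends on its labels through a single mean vector (Quadrianto et al., 2009; Patrini et al., 2016). Second, pairwise statistics extract information from an $N$-dimensional signal with about $\sqrt N$ samples (Paninski, 2008; Feldman et al., 2015; Kong and Valiant, 2018). We reweight cells in the manner of Diakonikolas and Kane (2016).

**Lattice-Based Hardness of Learning.** LWE (Regev, 2009) and its continuous version underlie the hardness results of Bruna et al. (2021), Gupte et al. (2022), Diakonikolas et al. (2022) and Tiegel (2023). From this literature we take the idea of reshaping a hidden periodic signal by rescaling and rejection. We also use the homomorphic evaluation of Gentry et al. (2013), and the observation that circular-secure homomorphic encryption can encrypt functions of its own key (Gentry, 2009; Barak et al., 2010).

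## 3 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean, $\ell^2$ or Frobenius norm, and we identify $\mathbb R^D$ with the first $D$ coordinates of $\ell^2$. Constants in $\lesssim$ depend only on the fixed model constants. A quantity is *negligible* if it is $n^{-\omega(1)}$.

**The Regression Problem.** Let $\mathcal M$ be a set of probability measures on a content domain. Fix feature functions $\varphi_1,\varphi_2,\dots$ and put $\theta(\mu)=(\int\varphi_j\,d\mu)_{j\ge1}$.

**Definition 1.** An example is generated as follows.

1. A query $x_{\rm q}$ and distinct tags $v^{(1)},\dots,v^{(I)}$ in the unit ball of $\mathbb R^d$ are drawn from an arbitrary joint law.
2. Independently, contents $\mu^{(1)},\dots,\mu^{(I)}$ are drawn i.i.d. from an arbitrary law on $\mathcal M$. The context is $\nu=I^{-1}\sum_i\delta_{v^{(i)}}\otimes\mu^{(i)}$.
3. For a matrix $W^\star$ and a functional $\tilde F^\star$, set
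$$i^\star=\arg\max_i\langle W^\star x_{\rm q},v^{(i)}\rangle,\qquad F^\star(\nu,x_{\rm q})=\tilde F^\star(\mu^{(i^\star)}),\qquad y=F^\star(\nu,x_{\rm q})+\xi,$$
where $\xi\sim\mathcal N(0,\sigma^2)$ is independent and $\sigma>0$ is fixed.

**Statistical Estimation Problem.** An *instance* consists of the two laws, $W^\star$ and $\tilde F^\star$, all unknown. A learner maps $n$ i.i.d. examples $(\nu,x_{\rm q},y)$ to a predictor $\hat F$. Its risk is $R(F^\star,\hat F)=\mathbb E(\hat F-F^\star)^2$, averaged over the training data and a fresh input.

A learner can read the queries, tags, responses and polynomially many initial coordinates of each $\theta(\mu^{(i)})$. It is *efficient* if training and prediction take time $n^{O(1)}$. Our lower bound also allows randomness and non-uniform advice. As usual, real numbers are handled to polynomially many bits, and we suppress the resulting negligible errors.

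### 3.1 Assumptions and Technical Settings

**Assumption 1 (Recall with a margin).** For a known $B\ge1$, we have $\|W^\star\|\le B$ and, almost surely, $\langle W^\star x_{\rm q},v^{(i^\star)}-v^{(i)}\rangle\ge1$ for all $i\ne i^\star$.

The separated tags of Kawata and Suzuki satisfy this with $W^\star=\mathrm{Id}$ and $B=\sqrt d$. Our assumption also permits $I\gg d$.

**Assumption 2 (Lipschitz functional).** On $\mathcal M$ we have $\|\theta\|\le C_0$, $|\tilde F^\star|\le1$ and $|\tilde F^\star(\mu)-\tilde F^\star(\mu')|\le\|\theta(\mu)-\theta(\mu')\|$.

Assumptions 1 and 2 hold throughout. The next one is used only for Theorem 3.

**Assumption 3 (Spectral decay).** There are $\alpha,\tau,c_0>0$ such that $|\theta_j(\mu)|\le C_0e^{-\tau j^\alpha}$ on $\mathcal M$. Moreover, $\theta(\mathcal M)$ contains every finitely supported sequence with $|\theta_j|\le c_0j^{-1}e^{-\tau j^\alpha}$.

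**Example 1 (Mercer densities).** Let $e_j$ be uniformly bounded, orthonormal and centered under a reference probability measure, and let $\lambda_j\asymp e^{-cj^\alpha}$. Fix $\gamma_{\rm f}<0<\gamma_{\rm b}$. Let $\mathcal M$ consist of the probability densities $1+\sum_jb_je_j$ with $\sum_j\lambda_j^{-\gamma_{\rm b}}b_j^2\le1$, and take $\varphi_j=\lambda_j^{-\gamma_{\rm f}/2}e_j$. This gives the ball and metric of Kawata and Suzuki. Assumption 3 holds with $\tau=c(\gamma_{\rm b}-\gamma_{\rm f})/2$, because a small $c_0$ ensures both the norm constraint and positivity.

For the computational assumption, let $s\in\{0,1\}^\ell$ be uniform subject to $s_1=1$, and let $Q=2^L$. An *encryption* of $t\in\mathbb Z_Q$ is a vector $a\in\mathbb Z_Q^\ell$ with $a_2,\dots,a_\ell$ uniform and $\langle a,s\rangle=t+e$. The error $e$ is an independent discrete Gaussian of width $\ell$, truncated to $|e|\le\ell^2$.

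**Assumption 4 (Sub-exponential circular LWE).** There is $c_1\in(0,1)$ such that the following holds for all large $\ell$, with $L=\lceil\ell^{c_1}\rceil$ and any $T\le2^{\ell^{c_1}}$. Take independent encryptions of the numbers $2^rs_is_j$ for $0\le r<L$ and $i,j\in[\ell]$, followed by $T$ encryptions of zero. No circuit of size $2^{\ell^{c_1}}$ distinguishes this list from a uniform list with advantage more than $2^{-\ell^{c_1}}$.

This is the sub-exponential form of the circular security assumption used for fully homomorphic encryption; see Micciancio and Vaikuntanathan (2024). It is not known to follow from plain LWE.

### 3.2 Student Model: Measure-Theoretic Transformers

The student embeds a token $(v,z)$ as $(v,\varphi_{1:D}(z))$. This fixed feature map is what the first MLP of Kawata and Suzuki approximates. One attention head then computes
$$\mathrm{Attn}_W(\nu,x_{\rm q})=\frac{\int e^{\langle Wx_{\rm q},v\rangle}\varphi_{1:D}(z)\,d\nu}{\int e^{\langle Wx_{\rm q},v\rangle}\,d\nu}=\sum_ip_W(i)\,\theta_{1:D}(\mu^{(i)}),$$
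where $p_W(i)\propto e^{\langle Wx_{\rm q},v^{(i)}\rangle}$. A *Transformer* is a map $g\circ\mathrm{Attn}_W$, where $g$ is a ReLU network with values in $[-1,1]$.

## 4 Main Results

### 4.1 Estimation Error of Efficiently Trained Transformers

**Theorem 1 (Efficient training).** Suppose we are given $t_1,\dots,t_N\in\mathbb R^D$ such that every point of $\theta(\mathcal M)$ is within $\epsilon$ of one of them. An algorithm running in time polynomial in $n,I,d,N,D,\log B$ outputs a Transformer with
$$R(F^\star,\hat F)\lesssim\epsilon^2+\sqrt{\frac{N\log n}{n}}+B\log(nI)\left(\frac{d^2I\sqrt N}{n}\right)^{1/8}.\tag{1}$$
Without a bound on running time, one can output a Transformer with
$$R(F^\star,\hat F)\lesssim\epsilon^2+\sqrt{\frac{(N+d^2)\log n}{n}}+\frac{B\log(nI)}{\sqrt n}.\tag{2}$$

**Mechanism: learning where to look first.** The cross-entropy of the attention weights is convex in $W$. It depends on the unobserved index only through the matrix $\mathbb E[v^{(i^\star)}x_{\rm q}^\top]$. Correlating responses with tags, queries and contents estimates the tensor product of this matrix with an $N$-dimensional summary of $\tilde F^\star$. A Gram matrix recovers the small factor even when the large factor is still hidden by noise. Two runs of stochastic gradient descent then fit the head and the readout.

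### 4.2 Computational Optimality (the Lower Bound)

**Theorem 2 (Computational lower bound).** Suppose Assumption 4 holds, and fix $A\ge1$ and $\delta\in(0,1]$. There is a constant $C$ such that the following holds for every efficient learner and all large $n$. Suppose
$$I\le n^A,\qquad N\le n,\qquad I\sqrt N\ge n^{1+\delta},\qquad0<\epsilon\le(\log n)^{-C},$$
and suppose $\theta(\mathcal M)$ contains $2N$ points at pairwise distance at least $2\epsilon$. Then there is an instance with $d,B\le(\log n)^C$ on which $R(F^\star,\hat F)\ge\epsilon^2/2$.

The learner need not output a Transformer. For $N\ge n$, the same conclusion holds for statistical reasons (Lemma 3). Together with Theorem 1, this locates the efficient threshold at $N+I\sqrt N$, up to arbitrarily small powers of $n$.

**Example 2 (Ordinary tokens).** Let each document be one token from a vocabulary of size $K$, where $2\le K\le n^{1-\delta}$, with one-hot features. For $d,B=n^{o(1)}$, Theorem 1 gives risk $n^{-\Omega(1)}$ when $I\sqrt K\le n^{1-\delta}$. When $I\sqrt K\ge n^{1+\delta}$ and $I\le n^{O(1)}$, Theorem 2 forces every efficient learner to have worst-case risk at least $(\log n)^{-O(1)}$.

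**Technical Contribution: a Reduction That Knows Neither Stage.** When $\max\{I,N\}\ll n\ll I\sqrt N$, knowing either the recall rule or the functional makes the other easy to learn. A reduction that hides a secret in the rule therefore cannot simply choose the functional. Ours draws examples with independent labels and *defines* the functional as an approximate posterior sample given those examples and the secret. The functional is only ever evaluated under encryption. The approximation is accurate when $n^2/(I^2N)$ is polynomially small, which is where the threshold comes from.

The threshold also appears without cryptography. Let $I=2^k$, and draw $s\in\{\pm1\}^\ell$ and $\chi\in\{\pm1\}^N$ uniformly. The tags are $g/\sqrt k$ for $g\in\{\pm1\}^k$. The query concatenates $k$ independent uniform standard basis vectors of $\mathbb R^\ell$, divided by $\sqrt k$. The matrix $W^\star=\frac k2\mathrm{Id}_k\otimes s^\top$, padded with zeros, has margin one. Contents are indexed by uniform pairs $(c,b)\in[N]\times\{\pm1\}$, and the response is the value $b\chi_c$ of the recalled document, without noise.

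Let $\mathbb P_1$ be the law of $n$ such examples. Let $\mathbb P_0$ be the law in which the responses are replaced by independent uniform signs.

**Proposition 1 (Unconditional low-degree bound).** Let $\Psi$ be a sum of arbitrary functions, each depending on at most $\ell/k^2$ examples. If $n\le I\sqrt N/10$, then
$$|\mathbb E_1\Psi-\mathbb E_0\Psi|\le\frac{6n}{I\sqrt N}\sqrt{\mathrm{Var}_0\Psi}.$$

### 4.3 The Phase Diagram

Fix $\gamma>0$ and a sequence $\Lambda_n=n^{o(1)}$ that grows faster than every power of $\log n$. Let $\mathcal R_n(\hat F)$ be the worst-case risk over instances with $I=\lceil n^\gamma\rceil$ and $d,B\le\Lambda_n$. Define
$$\mathcal E_n(\hat F)=\frac{-\log\mathcal R_n(\hat F)}{(\log n)^{\alpha/(\alpha+1)}},\qquad C_*=2\tau^{\frac1{\alpha+1}}\Big(1+\frac1\alpha\Big)^{\frac\alpha{\alpha+1}},\qquad\kappa(\gamma)=\min\{1,(2-2\gamma)_+\}.$$

**Theorem 3 (Phase transition at $\sqrt n$).** Suppose Assumption 3 holds.

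1. Over all learners, $\sup_{\hat F}\mathcal E_n(\hat F)\to C_*$ for every $\gamma$.
2. An efficiently trained Transformer satisfies $\liminf_n\mathcal E_n(\hat F)\ge C_*\kappa(\gamma)^{\alpha/(\alpha+1)}$.
3. Under Assumption 4, every efficient learner satisfies $\limsup_n\mathcal E_n(\hat F)\le C_*\kappa(\gamma)^{\alpha/(\alpha+1)}$.

**Capacity of Learned Recall.** The rate $\exp\{-\Omega((\log n)^{\alpha/(\alpha+1)})\}$ of Kawata and Suzuki is thus attainable in polynomial time, with an unknown recall rule, for every $\gamma<1$. Under Assumption 4 it is unattainable for $\gamma\ge1$. Between $\sqrt n$ and $n$ documents, the best efficient learner performs like an unrestricted learner with only $(n/I)^2$ examples.

## 5 Conclusion and Discussion

Learning to recall and learning to predict interact: their joint computational cost is governed by $I\sqrt N$, which can greatly exceed the cost of either stage alone. A small amount of supervision removes the gap. By Lemma 4, revealing $i^\star$ in a suitable number $n^{o(1)}$ of examples restores the exponent $C_*$ for every $\gamma$.

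Our lower bound for general algorithms is conditional, and it is worst-case over the laws of queries and contents. Our training procedure is staged. It remains open whether plain LWE suffices for Theorem 2, and whether gradient descent on the squared prediction loss alone reaches the threshold.

## A Preliminaries

A 1-Lipschitz function from a subset of $\ell^2$ to $[-1,1]$ extends to all of $\ell^2$ with the same properties, by McShane's formula and clipping. We use this without further comment, and we write $\tilde F^\star(t)$ for such an extension.

**Lemma 1 (Standard tools).**

(a) Consider a convex expected loss on a closed convex set that contains $0$ and lies in the ball of radius $r$. Suppose its stochastic gradients have second moment at most $G^2$. The average of $T$ steps of projected SGD, started at $0$ with step size $r/(G\sqrt T)$, has expected excess loss at most $rG/\sqrt T$.

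(b) Among $K$ fixed predictors with values in $[-1,1]$, the least-squares choice on $T$ fresh examples has expected risk at most the smallest risk plus $O(\sqrt{\log(2K)/T})$.

Part (a) is in Nemirovski et al. (2009). Part (b) follows from the maximal inequality for sub-Gaussian variables, applied to the centered empirical means of $F^2-2yF$.

**Lemma 2 (Entropy).** Under Assumption 3, let $t=\log(1/\epsilon)\to\infty$. The set $\theta(\mathcal M)$ has an explicit $\epsilon$-net in $\mathbb R^D$ with $D=O(t^{1/\alpha})$, and it has a $2\epsilon$-separated subset. Both have log-cardinality
$$(1+o(1))\frac\alpha{\alpha+1}\tau^{-1/\alpha}t^{1+1/\alpha}.$$
In particular, for fixed $a>0$, cardinality $n^{a+o(1)}$ corresponds to
$$-\log\epsilon^2=(C_*+o(1))(a\log n)^{\alpha/(\alpha+1)}.\tag{3}$$

*Proof.* Take $D=\lceil(2t/\tau)^{1/\alpha}\rceil$. The coordinates beyond $D$ have squared norm at most $e^{-4t}t^{O(1)}\le\epsilon^2/2$. For the net, use a grid of spacing $\epsilon/\sqrt D$ in the outer box of Assumption 3. For the separated set, use a grid of spacing $2\epsilon$ in the first $D$ coordinates of the inner box. Both have log-cardinality $\sum_{j\le D}(t-\tau j^\alpha)_++O(D\log D)$. Comparing the sum with an integral gives the claim. ∎

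**Lemma 3 (Statistical lower bound).** Suppose $\epsilon\le1$ and $\theta(\mathcal M)$ contains $2n$ points at pairwise distance at least $2\epsilon$. For any $I$, every learner has risk at least $\epsilon^2/2$ on some instance with $d=B=1$.

*Proof.* Take $W^\star=x_{\rm q}=v^{(1)}=1$ and make the other tags negative. Let the contents be uniform on the $2n$ points, and give these points independent uniform values $\pm\epsilon$. With probability at least $1/2$, the content recalled at test time was never recalled in training. Its value is then independent of the data, so the conditional risk is at least $\epsilon^2$. ∎

## B Estimation Error Analysis (Upper Bound)

### B.1 Proof Sketch

View $\phi_i=v^{(i)}x_{\rm q}^\top$ as a vector in the unit ball of $\mathbb R^{d^2}$, and set
$$m=\mathbb E\phi_{i^\star},\qquad B_n=B\log(nI),\qquad\Xi=d^2I\sqrt N/n.$$
Step 1 turns an estimate of $m$ into a Transformer. Step 2 produces a short list that contains a good estimate, unless the target is nearly constant. Validation then selects among the candidates.

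Split the data into eight blocks of size $n'=\lfloor n/8\rfloor$. For $a\in\mathbb R^D$, let $c(a)$ index a nearest net point, and put $c(\mu)=c(\theta_{1:D}(\mu))$. Since the net lies in $\mathbb R^D$, we have $\|\theta(\mu)-t_{c(\mu)}\|\le\epsilon$ and $\|\theta(\mu)-\theta_{1:D}(\mu)\|\le\epsilon$.

### B.2 Step 1: Fitting the Head and the Readout

**Lemma 4.** Given $\hat m$ with $\|\hat m\|\le1$ and two fresh blocks, one can compute in polynomial time a Transformer with
$$R(F^\star,\hat F)\lesssim\epsilon^2+\sqrt{N/n}+B_n\big(\|\hat m-m\|+n^{-1/2}\big).$$

*Proof.* **The head.** Consider the convex loss
$$\mathcal L_{\hat m}(W)=\mathbb E\log\sum_ie^{\langle W,\phi_i\rangle}-\langle W,\hat m\rangle,\qquad\|W\|\le B_n.$$
Its stochastic gradient $\sum_ip_W(i)\phi_i-\hat m$ is observable and has norm at most 2. We have $|\mathcal L_{\hat m}-\mathcal L_m|\le B_n\|\hat m-m\|$ and $\mathcal L_m(W)=\mathbb E[-\log p_W(i^\star)]$. The margin gives $\mathcal L_m(\log(nI)W^\star)\le1/n$.

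Let $W$ be the SGD output on the first of the two blocks, and put $\Delta=1-p_W(i^\star)\le-\log p_W(i^\star)$. Lemma 1(a) gives
$$\mathbb E\Delta^2\le\mathbb E\Delta\lesssim B_n\big(\|\hat m-m\|+n^{-1/2}\big).\tag{4}$$
The output $a=\mathrm{Attn}_W(\nu,x_{\rm q})$ is within $2C_0\Delta$ of $\theta_{1:D}(\mu^{(i^\star)})$. Hence
$$\|a-t_{c(a)}\|\le\epsilon+2C_0\Delta,\qquad\|\theta(\mu^{(i^\star)})-t_{c(a)}\|\le2\epsilon+4C_0\Delta.\tag{5}$$

**The readout.** Take a four-wise independent family of $O(D^2)$ sign vectors $b\in\{\pm1\}^D$ (Alon et al., 1986), and put $\|a\|_*=\sqrt3\,\mathbb E_b|\langle b,a\rangle|$. The second and fourth moments of $\langle b,a\rangle$ give $\|a\|\le\|a\|_*\le\sqrt3\|a\|$. Define the polytope
$$\mathcal C=\{f\in[-1,1]^N:\ |f_c-f_{c'}|\le\|t_c-t_{c'}\|_*\text{ for all }c,c'\}.$$
For $f\in\mathcal C$, put $g_f(a)=\min\{1,\min_c(f_c+\|a-t_c\|_*)\}$. This is a ReLU network of polynomial size. It is $\sqrt3$-Lipschitz, takes values in $[-1,1]$, and satisfies $g_f(t_c)=f_c$.

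On the second block, run projected SGD over $\mathcal C$ for the loss $\mathbb E(y-f_{c(a)})^2$. Each projection is a convex quadratic program. The radius is at most $\sqrt N$, and the gradients have bounded second moment. Compare the output $\hat f$ with $(\tilde F^\star(t_c))_c\in\mathcal C$. Lemma 1(a) and (5) give
$$\mathbb E(F^\star-\hat f_{c(a)})^2\lesssim\epsilon^2+\mathbb E\Delta^2+\sqrt{N/n}.$$
Also $|g_{\hat f}(a)-\hat f_{c(a)}|\lesssim\epsilon+\Delta$ by (5). Now (4) proves the claim for $g_{\hat f}\circ\mathrm{Attn}_W$. ∎

### B.3 Step 2: Estimating the Mean Vector

Let $q_c$ be the probability of cell $c$. Let $F_c$ be the mean of $\tilde F^\star$ on that cell, and let $\bar F$ be its overall mean. Put $V=\sum_cq_c(F_c-\bar F)^2\le1$.

Compute empirical cell frequencies $\hat q_c$ from the first document of each example in block 1, and put $\pi_c=\hat q_c+1/N$. Then $\sum_c\pi_c=2$. Except with probability $Ne^{-n'/(4N)}$,
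$$\pi_c\ge q_c/2\quad\text{for all }c.\tag{6}$$
This is automatic when $q_c\le2/N$, and it follows from Chernoff's bound otherwise.

**Lemma 5.** Suppose $V>0$ and $\Xi\le1$, and condition on a first block satisfying (6). From blocks 2–5, one can compute in polynomial time $2n+1$ vectors $\hat m$ in the unit ball such that
$$\mathbb E\min_{\hat m}\|\hat m-m\|\lesssim\Xi^{1/4}/V+1/n.$$

*Proof.* Let $\psi(\mu)\in\mathbb R^N$ be the indicator vector of the cell $c(\mu)$, divided by $\sqrt{\pi_{c(\mu)}}$. Pair an example with the contents $\mu'^{(i)}$ of an independent example, and form
$$Z=y\sum_{i=1}^I\phi_i\big(\psi(\mu^{(i)})-\psi(\mu'^{(i)})\big)^\top\in\mathbb R^{d^2\times N}.$$

**Mean.** Given the tags and query, the terms with $i\ne i^\star$ have mean zero. Hence $\mathbb EZ=mh^\top$, where $h_c=q_c(F_c-\bar F)/\sqrt{\pi_c}$. By (6), Cauchy–Schwarz and $|F_c-\bar F|\le2$,
$$2\ge\|h\|^2\ge\tfrac12\Big(\sum_cq_c|F_c-\bar F|\Big)^2\ge V^2/8.\tag{7}$$

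**Variance.** For a unit vector $w$, the variables $\langle w,\psi(\mu^{(i)})-\psi(\mu'^{(i)})\rangle$ are independent and centered. Their variances are at most 4 by (6), and they are independent of the $\phi_i$. The conditional second moment of $y$, given all inputs, is at most $1+\sigma^2$. Thus each row of $Z$ has covariance at most $4(1+\sigma^2)I\cdot\mathrm{Id}$.

Average $n'$ copies of $Z$ from blocks 2–3 to get $Z_1$, and from blocks 4–5 to get $Z_2$. Row $a$ of $Z_r$ is $m_ah+\zeta_{r,a}$, where $\zeta_{r,a}$ is centered with covariance at most $\upsilon\,\mathrm{Id}$ and $\upsilon=4(1+\sigma^2)I/n'$. Write $Z_1Z_2^\top=\|h\|^2mm^\top+E$. Then
$$E_{ab}=m_a\langle h,\zeta_{2,b}\rangle+m_b\langle\zeta_{1,a},h\rangle+\langle\zeta_{1,a},\zeta_{2,b}\rangle.$$
The three terms are uncorrelated, and the last has second moment at most $N\upsilon^2$. Therefore
$$\mathbb E\|E\|^2\le4d^2\upsilon+d^4N\upsilon^2\lesssim\Xi.$$

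**Recovering $m$.** Let $u$ be a top left singular vector of $Z_1Z_2^\top$. The second singular value is at most $\|E\|$, so $\|(\mathrm{Id}-uu^\top)Z_1Z_2^\top\|_{\rm op}\le\|E\|$. It follows that
$$\|h\|^2\|m-uu^\top m\|^2\le\|h\|^2\|m-uu^\top m\|\,\|m\|\le2\|E\|.$$
By (7) and Jensen's inequality, $\mathbb E\|m-uu^\top m\|\lesssim\Xi^{1/4}/V$. Output the vectors $(j/n)u$ for integers $|j|\le n$. ∎

### B.4 Proof of Theorem 1

Every Transformer has risk at most 4. For (1), we may therefore assume that $\Xi\le1$ and that $N\log n/n$ is below a small constant. Then (6) fails with probability at most $1/n$.

Apply Lemma 4 on blocks 6–7 to each vector from Lemma 5. Add the constant predictors $j/n$ for $|j|\le n$. The variance of $\tilde F^\star$ within a cell is at most $\epsilon^2$, so the best constant has risk at most $V+\epsilon^2+n^{-2}$. Select a predictor on block 8. By Lemma 1(b),
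$$R(F^\star,\hat F)\lesssim\epsilon^2+\sqrt{N\log n/n}+B_nn^{-1/2}+\min\{V,B_n\Xi^{1/4}/V\}.$$
The minimum is at most $\sqrt{B_n}\,\Xi^{1/8}$, and $\Xi\ge1/n$. This proves (1).

For (2), apply Lemma 4 to every point of a $1/n$-net of the unit ball of $\mathbb R^{d^2}$. Such a net has at most $(3n)^{d^2}$ points, and Lemma 1(b) gives the bound. ∎

## C Computational Lower Bound

### C.1 Proof Sketch

We turn the list in Assumption 4 into examples. A genuine list yields almost the law of a recall-and-predict instance. A uniform list yields responses independent of the inputs.

Step 1 defines the instances. Step 2 encrypts functions of the secret. Step 3 uses one ciphertext to bias one coordinate of the recalled tag, up to a small residual. Step 4 combines the coordinates, leaving a residual of variance about $1/I$. Step 5 absorbs that residual into the choice of the functional.

### C.2 Step 1: The Hard Instances

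Put $\delta'=\delta/(4A)$, $T=n+1$, and
$$\ell=\lceil(\log n)^{3/c_1}\rceil,\quad H=\ell^{\lceil5/\delta'\rceil},\quad J=4\ell H,\quad M=\ell J,\quad k=\lfloor\log_MI\rfloor.$$
These five parameters are polylogarithmic in $n$. Since $N\le n$, we have $I\ge n^{1/2+\delta}$, so $k\ge1$.

Let $\Pi$ be the set of primes in $(H,2H]$, and put $\beta=M/|\Pi|^2$. Since $|\Pi|\gtrsim H/\log H$, we have $\beta M\lesssim\ell^4\log^2H$. For large $n$ this gives $\beta\le M^{-1+\delta'}\le1/\ell$. As $M^k=I^{1-o(1)}$, we get $\beta^k\le I^{-1+2\delta'}$, and so
$$T\beta^{2k}\le T^2\beta^{2k}/N\lesssim n^{-2\delta}I^{4\delta'}\le n^{-\delta}.\tag{8}$$

**Queries and tags.** Let $\mathcal Q=\{0,\dots,J-1\}^\ell$ and $\mathcal G=\{0,\dots,M-1\}^k$. A query is a matrix $X$ whose $k$ rows are independent and uniform on $\mathcal Q$. Then $u=Xs$ lies in $\mathcal G$. Index the documents by a fixed set of $I$ points of $\{0,\dots,M^2-1\}^k$ that contains $\mathcal G$. Give document $g$ the score
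$$2\langle Xs,g\rangle-\|g\|^2=\|u\|^2-\|u-g\|^2.$$
The maximizer is $g=u$, with margin at least one. The score is bilinear in $(X,1)$ and $(g,\|g\|^2)$. Rescale these vectors by fixed factors into the unit ball and pad them with zeros. Assumption 1 then holds with polylogarithmic $d$ and $B$, and only $W^\star$ depends on $s$.

**Contents and functional.** Label the $2N$ separated measures as $\mu_{c,b}$, with $c\in[N]$ and $b\in\{\pm1\}$. Document $g$ has a uniform content $(c_g,b_g)$. For $\chi\in\{\pm1\}^N$, define
$$\tilde F^\star(\mu_{c,b})=\epsilon b\chi_c,\qquad f(g)=b_g\chi_{c_g}.$$
This functional is 1-Lipschitz, and $F^\star=\epsilon f(u)$.

We first work with responses $y\in\{\pm1\}$. Let $\mathsf U$ be the law under which $X$, the contents and $y$ are independent and uniform. All densities of examples are relative to $\mathsf U$. Our target is the law
$$\mathsf P_{s,\chi}:\quad1+\eta\,y f(u),\qquad\text{where }\eta_0=\frac1{32\ell^3},\quad\eta=\frac{\eta_0}{k+\eta_0}.\tag{9}$$

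### C.3 Step 2: Encrypting Functions of the Secret

Let $\mathbb T=\mathbb R/\mathbb Z$, represented by $[0,1)$. An *ideal ciphertext* of $t\in\mathbb T$ is a vector $a\in\mathbb T^\ell$ with fresh uniform coordinates $a_2,\dots,a_\ell$ and $\langle a,s\rangle=t$.

**Lemma 6.** Let $t^{(1)}(s),\dots,t^{(T)}(s)\in\mathbb T$ be functions whose first $L$ binary digits are computed by given circuits of size $n^{O(1)}$ and depth $O(\log^2n)$. From the list in Assumption 4, one can compute $T$ vectors in $\mathbb T^\ell$ in polynomial time, with these properties.

- If the list is uniform, the vectors are independent and uniform.
- If the list is genuine, they are independent ideal ciphertexts of the $t^{(i)}(s)$, with each first coordinate perturbed by at most a negligible $\varepsilon_0$.

*Proof.* We follow Gentry et al. (2013). Let $G$ be the $\ell\times\ell L$ matrix whose columns are the standard basis vectors multiplied by $2^r$, for $0\le r<L$. Say that a matrix $Y$ encodes a bit $b$ with error $\lambda$ if
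$$s^\top Y=b\,s^\top G+e^\top\pmod Q,\qquad\|e\|_\infty\le\lambda.$$
The list provides encodings of the bits $s_i$ with error $\ell^2$. The matrices $0$ and $G$ encode the constants.

Let $G^{-1}(Y)$ be the binary matrix with $G\,G^{-1}(Y)=Y$. If $Y_1,Y_2$ encode $b_1,b_2$ with error $\lambda$, then
$$s^\top\big(G-Y_1G^{-1}(Y_2)\big)=(1-b_1b_2)s^\top G-b_1e_2^\top-e_1^\top G^{-1}(Y_2).$$
So we can evaluate a NAND gate with error at most $(\ell L+1)\lambda\le\ell^3\lambda$.

Evaluate the circuits in this way. For the digit of weight $2^r$ in $\lfloor Qt^{(i)}(s)\rfloor$, take the column of its encoding that corresponds to $2^r$ times the first basis vector. Add these columns and the $i$-th encryption of zero. Divide by $Q$, and add independent uniform noise on $[0,1/Q)$ to each coordinate.

Coordinates $2,\dots,\ell$ are now fresh and uniform. Since $s_1=1$, the inner product with $s$ differs from $t^{(i)}(s)$ by at most $\ell^{O(\log^2n)}/Q$. This is negligible because $L\ge\log^3n$. If the list is uniform, its last $T$ entries make all outputs independent and uniform. ∎

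### C.4 Step 3: Biasing One Coordinate

For $u,g\in\{0,\dots,M-1\}$, let $\Gamma(u,g)$ be the fraction of primes in $\Pi$ that divide $u-g$. With $x'$ uniform on $\mathcal Q$, define $\rho$ by
$$\Gamma(u,g)-\mathbb E\,\Gamma(\langle x',s\rangle,g)=\mathbf 1[u=g]-\rho(u,g).\tag{10}$$
The function $\rho$ depends on $s$ only through its Hamming weight.

We have $\Gamma(u,u)=1$. If $u\ne g$, then $|u-g|<M\le H^2$, so $\Gamma(u,g)\le1/|\Pi|$. The expectation in (10) is at most $1/H\le1/|\Pi|$, because $s_1=1$ and $x'_1$ lies in any given residue class modulo $p\in\Pi$ with probability at most $1/H$. Hence $|\rho|\le1/|\Pi|$, and
$$\sum_g\rho(u,g)^2\le\beta\quad\text{for every }u.\tag{11}$$

Given $\phi:\{0,\dots,M-1\}\to[-1,1]$, which may depend on $s$, consider the following procedure.

1. Draw $p\in\Pi$, $\omega\in\mathbb Z_p^\times$ and $\zeta\in[0,\ell)$ independently and uniformly.
2. For $r\in\mathbb Z_p$, put $\Phi(r)=(4\ell^2)^{-1}\sum_{g\equiv r}\phi(g)\in[-1,1]$, and let $\bar\Phi$ be its average. Draw $r$ with probability $p^{-1}\big(1+(\Phi(r)-\bar\Phi)/2\big)$.
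3. Obtain a ciphertext $a$ of $(\omega^{-1}r+\zeta)/p$, with the inverse taken modulo $p$. Put $a'=\omega\lfloor pa\rfloor\bmod p$.
4. Put $J_p=p\lceil J/p\rceil$ and $\lambda_p=(p/\ell-1)/(p-1)$. Draw $x\in\{0,\dots,J_p-1\}^\ell$ uniformly subject to $x\equiv a'\pmod p$. If $x\in\mathcal Q$, keep it with probability $(J_p/J)^\ell/(4\ell\lambda_p)$. In all other cases, replace it by a fresh uniform point of $\mathcal Q$.

The last probability is at most one, since $\lambda_p\ge1/(2\ell)$ and $(J/J_p)^\ell\ge1-\ell p/J\ge1/2$. The values $\phi$ and $r$ enter only through the encrypted message, so the reduction never needs to see them.

**Lemma 7.** With an ideal ciphertext, the output $x$ has density
$$1+\eta_0\Big(\phi(u)-\sum_g\rho(u,g)\phi(g)\Big),\qquad u=\langle x,s\rangle,$$
relative to the uniform law on $\mathcal Q$. The perturbation in Lemma 6 changes the output with negligible probability. If $a$ is instead an independent uniform vector, then $x$ is uniform.

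*Proof.* Let $\{\cdot\}$ denote the fractional part. For an ideal ciphertext,
$$\langle a',s\rangle\equiv r+\omega e\pmod p,\qquad e=\Big\lfloor\zeta-\sum_{j\ge2}\{pa_j\}s_j\Big\rfloor.$$
Fix $p$. The integer and fractional parts of each $pa_j$, $j\ge2$, are independent and uniform. Hence $r$, $\omega$, $e$ and $(a'_2,\dots,a'_\ell)$ are independent, and the last of these is uniform.

The sum in the definition of $e$ lies in $[0,\ell-1]$. Thus $|e|<\ell<p$ and $\Pr(e=0)=1/\ell$. The law of $\omega e$ is therefore a mixture of the point mass at zero, with weight $\lambda_p$, and the uniform law on $\mathbb Z_p$. So $a'$ has density
$$1+\frac{\lambda_p}2\big(\Phi(\langle a',s\rangle)-\bar\Phi\big)$$
relative to the uniform law on $\mathbb Z_p^\ell$.

After lifting and replacement, the density of $x$ is a constant plus $\Phi(u\bmod p)/(8\ell)$. Averaging over $p$ gives a constant plus $\eta_0\sum_g\Gamma(u,g)\phi(g)$. Normalization determines the constant, and (10) gives the stated formula.

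The perturbation matters only if the argument of the floor defining $e$ is within $p\varepsilon_0$ of an integer. This has probability at most $4H\varepsilon_0$. Finally, if $a$ is uniform, then $a'$ is uniform and the density of $x$ is constant. ∎

### C.5 Step 4: Combining the Coordinates

On $\mathcal G$, define $f_0=f$ and
$$f_j(u)=\sum_{g=0}^{M-1}\rho(u_j,g)\,f_{j-1}(u_1,\dots,u_{j-1},g,u_{j+1},\dots,u_k),\qquad j\in[k].$$
For fixed $\chi$, the values of $f$ are independent uniform signs. By (11), $f_j(u)$ is a Rademacher sum of variance at most $\beta^j$. Call the contents *good* if $|f_j(u)|\le1$ for all $j$ and $u$. By Hoeffding's inequality, they fail to be good with probability at most $2kIe^{-1/(2\beta)}$, which is negligible.

Let $\mathrm{cl}$ denote clipping to $[-1,1]$. Define a law $\mathsf S_{s,\chi}$ on examples as follows. Draw the contents, $y$ and $j\in[k]$ uniformly. Draw all rows of $X$ except row $j$ uniformly. Generate row $j$ by the procedure of Step 3, using an ideal ciphertext and
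$$\phi(g)=y\,\mathrm{cl}\,f_{j-1}(u_1,\dots,u_{j-1},g,u_{j+1},\dots,u_k).$$
Given $j$ and good contents, Lemma 7 gives the density $1+\eta_0y(f_{j-1}(u)-f_j(u))$. The average over $j$ telescopes to
$$1+\frac{\eta_0}k\,y\big(f(u)-f_k(u)\big).$$

Let $\mathsf C_{s,\chi}$ be the law with density $1+y\,\mathrm{cl}\,f_k(u)$. Since $(1-\eta)\eta_0/k=\eta$, the mixture $(1-\eta)\mathsf S_{s,\chi}+\eta\mathsf C_{s,\chi}$ has density (9) whenever the contents are good. The contents are uniform under all these laws. Consequently,
$$\mathrm{TV}\big((1-\eta)\mathsf S_{s,\chi}+\eta\mathsf C_{s,\chi},\ \mathsf P_{s,\chi}\big)=n^{-\omega(1)}.\tag{12}$$

### C.6 Step 5: Absorbing the Residual into the Functional

It remains to produce examples from $\mathsf C_{s,\chi}$. Write $f_k(u)=\langle w,\chi\rangle$, where
$$w_c=\sum_{g\in\mathcal G:\ c_g=c}b_g\prod_{j=1}^k\rho(u_j,g_j).$$
The vector $w\in\mathbb R^N$ depends on $s$ and on the inputs of the example. It does not depend on $\chi$ or $y$.

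**Lemma 8.** Fix $s$. The following two joint laws of $\chi$ and $T$ examples are within total variation distance $O(n^{-\delta/2})$.

(a) Draw $\chi$ uniformly, then draw the examples i.i.d. from $\mathsf C_{s,\chi}$.

(b) Draw the examples i.i.d. from $\mathsf U$, and put $S=\sum_{t=1}^Ty_tw^{(t)}$. Then draw the signs $\chi_c$ independently with means $\tanh S_c$.

*Proof.* Put $z=\langle w,\chi\rangle$ and $\bar z=\mathrm{cl}\,z$. Relative to the uniform law of $\chi$ and the examples, the two densities are $\prod_t(1+y_t\bar z_t)$ and $\prod_ce^{\chi_cS_c}/\cosh S_c$. All expectations below are under (a). Since $\log\cosh x\le x^2/2$,
$$\mathrm{KL}\big((a)\,\|\,(b)\big)\le T\,\mathbb E\log(1+y\bar z)-T\,\mathbb E[yz]+\tfrac12\mathbb E\|S\|^2.\tag{13}$$

Under (a), the inputs are uniform and independent of $\chi$, and the conditional mean of $y$ is $\bar z$. Averaging over the signs $b_g$ and using (11) gives
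$$\upsilon:=\mathbb Ez^2=\mathbb E\|w\|^2\le\beta^k,\qquad\mathbb Ez^4\le3\beta^{2k}.$$
For the first two terms of (13), we have
$$\mathbb E\log(1+y\bar z)=\mathbb E\sum_{j\ge1}\frac{\bar z^{2j}}{2j(2j-1)}\le\frac\upsilon2+\mathbb Ez^4,\qquad\mathbb E[yz]=\mathbb E[z\bar z]\ge\upsilon-\mathbb Ez^4.$$

For the third term, condition on $\chi$. The pairs $(c_g,b_g\chi_{c_g})$ are i.i.d. uniform. Hence the variables $\chi_cw_c$, $c\in[N]$, are exchangeable, their joint law does not depend on $\chi$, and their sum is $z$. Therefore
$$\mathbb E[yw_c\mid\chi]=\chi_c\,\mathbb E[z\bar z]/N,\qquad0\le\mathbb E[z\bar z]\le\upsilon.$$
The examples are independent given $\chi$, so $\mathbb E\|S\|^2\le T\upsilon+T^2\upsilon^2/N$.

The terms of order $T\upsilon$ in (13) cancel, leaving
$$\mathrm{KL}\big((a)\,\|\,(b)\big)\le6T\beta^{2k}+\frac{T^2\beta^{2k}}{2N}.$$
The claim follows from (8) and Pinsker's inequality. ∎

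### C.7 Proof of Theorem 2

**The simulation.** Given the list in Assumption 4, proceed as follows.

1. Draw $T$ examples from $\mathsf U$. Draw independent thresholds $\vartheta_c$ with distribution function $(1+\tanh x)/2$. Define $\chi_c(s)=\mathrm{sign}(S_c-\vartheta_c)$, with $S$ as in Lemma 8.
2. Generate $T$ further examples by the procedure defining $\mathsf S_{s,\chi(s)}$, obtaining the ciphertexts from Lemma 6.
3. For each $t\le T$, output the $t$-th example of the first batch with probability $\eta$, and that of the second batch otherwise.

To apply Lemma 6, fix the reduction's random choices, including a uniform variable used to draw each residue $r$ by inverting its distribution function. Each message is then a function of $s$ alone. It is computed in these stages:

- compute the Hamming weight of $s$ and its inner products with the rows already drawn;
- look up the required products of values of $\rho$, each a function of $O(\log n)$ bits;
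- compute $S$ by summation and $\chi$ by comparison;
- compute $\phi$, $\Phi$ and the distribution function of $r$ by signed sums, clipping and multiplication by constants;
- find $r$ by comparisons and look up the message.

All summands are rationals with a fixed common denominator of polylogarithmic bit length. Each stage therefore has polynomial size and depth $O(\log^2n)$, as required.

If the list is uniform, the outputs are i.i.d. from $\mathsf U$.

If the list is genuine, replace the ciphertexts by ideal ones at negligible cost. Given $s$, $\chi$ and the first batch, the second batch is then i.i.d. from $\mathsf S_{s,\chi}$. The first batch and $\chi$ have law (b) of Lemma 8, which we replace by law (a). By (12), the output is within total variation distance $O(n^{-\delta/2})$ of $T$ i.i.d. examples from $\mathsf P_{s,\chi}$, where $\chi$ is uniform and independent of $s$.

**Gaussian responses.** We convert bits to Gaussians, in the spirit of Ma and Wu (2015). For each of the first $n$ examples, draw $\varrho=|\epsilon+\xi|$. Keep its sign $y$ with probability $\min\{1,\tanh(\epsilon\varrho/\sigma^2)/\eta\}$, and otherwise replace it by a uniform sign. Multiply the resulting sign by $\varrho$.

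A variable with law $\mathcal N(\epsilon f(u),\sigma^2)$ has absolute value distributed as $\varrho$. Given that absolute value, its sign has mean $f(u)\tanh(\epsilon\varrho/\sigma^2)$. So the conversion is exact unless $\epsilon\varrho/\sigma^2>\eta$. Choose $C$ large enough that $d,B\le(\log n)^C$ and $(\log n)^{-C}\le\eta/\log n$. The exceptional event then requires $\varrho>\sigma^2\log n$ and has negligible probability.

**The distinguisher.** Suppose an efficient learner has risk below $\epsilon^2/2$ on every instance $(s,\chi)$. Clip its predictions to $[-\epsilon,\epsilon]$, which cannot increase the risk. Train it on the $n$ converted examples and evaluate it on the last input. Accept with probability $(1+y\hat F/\epsilon)/2$, where $y$ is the binary response of the last example.

For a uniform list, the acceptance probability is exactly $1/2$. In the recall-and-predict model,
$$\epsilon^2/2>\mathbb E(\hat F-\epsilon f(u))^2\ge\epsilon^2-2\epsilon\,\mathbb E[f(u)\hat F],$$
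so $\mathbb E[y\hat F]=\eta\,\mathbb E[f(u)\hat F]\ge\eta\epsilon/4$. A genuine list is therefore accepted with probability at least $1/2+\eta/8-O(n^{-\delta/2})$.

Fixing the random choices gives a circuit of size $n^{O(1)}$ with advantage $(\log n)^{-O(1)}$. Since $\ell^{c_1}\ge\log^3n$, this contradicts Assumption 4 for large $n$. ∎

## D Proof of Theorem 3

Put $K_n=\Lambda_n\exp\{(\log n)^{(2\alpha+1)/(2\alpha+2)}\}$. Then $K_n=n^{o(1)}$, and
$$\frac{\Lambda_n\log(nI)}{K_n}=\exp\{-\omega((\log n)^{\alpha/(\alpha+1)})\}.\tag{14}$$

**Part 1.** By Lemma 2, choose a net with $N\le n/K_n^2$ and $N=n^{1-o(1)}$. In (2), every term other than $\epsilon^2$ is at most a constant times (14). Equation (3) with $a=1$ gives the exponent $C_*$. Lemmas 2 and 3 give the matching bound.

**Part 2.** For $\gamma\ge1$ we have $\kappa(\gamma)=0$, and the zero predictor suffices. For $\gamma<1$, choose a net with $N\le n^{\kappa(\gamma)}/K_n^{20}$ and $N=n^{\kappa(\gamma)-o(1)}$. Since $\gamma+\kappa(\gamma)/2\le1$, we have $d^2I\sqrt N/n\lesssim K_n^{-8}$. The last two terms of (1) are thus at most a constant times (14). Now apply (3) with $a=\kappa(\gamma)$.

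**Part 3.** For $\gamma\le1/2$, this follows from Part 1. For $\gamma>1/2$, fix $a\in(\kappa(\gamma),1)$ and put $N=\lceil n^a\rceil$. Then $\gamma+a/2>1$, so $I\sqrt N\ge n^{1+\delta}$ for some $\delta\in(0,1]$. Lemma 2 supplies $2N$ separated points, with $\epsilon$ satisfying (3). For large $n$, we have $\epsilon\le(\log n)^{-C}$ and $(\log n)^C\le\Lambda_n$. Theorem 2 gives $\limsup_n\mathcal E_n\le C_*a^{\alpha/(\alpha+1)}$. Let $a\downarrow\kappa(\gamma)$. ∎

## E Proof of Proposition 1

We use the samplewise low-degree expansion of Brennan et al. (2021). For fixed $(s,\chi)$, one example has density $1+\Delta_{s,\chi}$ relative to the null law, where $\Delta_{s,\chi}=y\,b_{i^\star}\chi_{c_{i^\star}}$. Two secrets $s,s'$ select the same document with probability $I^{-1}(1+\langle s,s'\rangle/\ell)^k$. Distinct documents have independent signs, so
$$\mathbb E_0[\Delta_{s,\chi}\Delta_{s',\chi'}]=\frac1I\Big(1+\frac{\langle s,s'\rangle}\ell\Big)^k\frac{\langle\chi,\chi'\rangle}N=:O.$$

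The likelihood ratio of the whole sample is $\sum_{\mathcal T\subseteq[n]}\mathbb E_{s,\chi}\prod_{t\in\mathcal T}\Delta^{(t)}_{s,\chi}$. These summands are orthogonal under $\mathbb P_0$. Those with $|\mathcal T|>\ell/k^2$ are also orthogonal to $\Psi$. By Cauchy–Schwarz,
$$|\mathbb E_1\Psi-\mathbb E_0\Psi|^2\le\mathrm{Var}_0(\Psi)\sum_{1\le j\le\ell/k^2}\binom nj\mathbb EO^j,$$
where the last expectation is over independent copies $(s,\chi)$ and $(s',\chi')$.

The odd moments vanish. For even $j\le\ell/k^2$,
$$\mathbb E\Big(\frac{\langle\chi,\chi'\rangle}N\Big)^j\le\Big(\frac jN\Big)^{j/2},\qquad\mathbb E\Big(1+\frac{\langle s,s'\rangle}\ell\Big)^{kj}\le e^{k^2j^2/(2\ell)}\le e^{j/2}.$$
Put $x=n/(I\sqrt N)\le1/10$. Since $\binom nj\le(en/j)^j$, the sum is at most $\sum_{j=2,4,\dots}(e^{3/2}x)^j\le36x^2$. ∎
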